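# The Price of a Gradient Field in Tabular Policy Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Two recommendations are common in policy distillation. The student should generate the trajectories, so that it also learns to act away from the teacher's path, and the update should be a gradient vector field, so that it converges. We show that the second limits what the first can achieve. We study tabular softmax students, started from the uniform policy in acyclic MDPs, and rules whose step at a visited state depends on the student only at that state and later ones. Every gradient field in this class is the *N-distill* update of Czarnecki et al. for some per-state losses. On a deterministic MDP with $k+1$ states and two actions, each such field needs time exponential in $k$ to match the teacher in all states, provided its updates are bounded and are followed with sufficiently small error. This holds even for losses tuned to the MDP. We then construct a non-gradient rule in the same class that matches any deterministic teacher, in every state of any deterministic acyclic MDP, in polynomial time and from polynomially many episodes. It stores nothing but the student's logits.

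## 1 Introduction

Distillation trains a student policy to reproduce the decisions of a teacher. It is used to compress agents [2], to accelerate reinforcement learning [3] and to train language models [4, 5]. Letting the student control the environment exposes it to the consequences of its own mistakes [6], which the teacher's trajectories may never show.

Czarnecki et al. [1] brought many distillation methods under one update rule and reached two conclusions. First, student control reproduces the teacher better outside the states that the teacher usually visits. Second, the usual student-driven update is not a gradient field, and can oscillate when combined with rewards. They restore the gradient property with an intrinsic reward, which gives *N-distill* and their recommended *expected entropy regularised distillation*. Their convergence proof for the usual update concerns the states that the teacher can reach. This leaves open how quickly the remaining states can be learned, and whether a better loss would help.

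The closest lower bound is due to Strauss, Fowl and Razin [7]. They show that the gradient of the sequence-level reverse KL favours actions after which student and teacher already agree. On a binary tree, this makes gradient descent exponentially slower in the depth than per-token updates. Softmax policy gradient is also known to be slow on chain-like MDPs [8, 9]. Each of these results analyses one objective. Ours holds for all losses at once, with a number of states linear in the depth, and for arbitrarily small steps. Our criterion, agreement in every state, is stricter than the success probability used in [7], so neither bound implies the other.

Our contributions are as follows. In Section 3.1 we prove a converse to Theorem 2 of [1]: within our class, their correction is the only way to obtain a gradient field. In Section 3.2 we prove an exponential lower bound for all such fields, and in Section 3.3 we show that exponential is the right order on our example. In Section 4 we give up the gradient property and obtain polynomial time for deterministic transitions and teachers. Table 1 compares the methods.

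| Rule | Gradient field? | Time to error $1/4$ in every state |
|---|---|---|
| On-policy distill [1] | no | at least a tower of $k$ exponentials |
| N-distill [1] | yes | at least a tower of $k$ exponentials |
| Best forward-looking gradient field | yes | between $2^k/4$ and $5\cdot16^k$ |
| Deferred distill (Section 4) | no | $O(k^3)$ |

**Table 1.** Exact updates on the ladder MDP of Section 3.2, which has $k+1$ states. In the last two rows, updates are scaled to size $B\le1$.

## 2 Preliminaries

We consider an episodic MDP with $S$ non-terminal states, $A\ge2$ actions, an initial state $s_0$ and a terminal state $\bot$. The MDP is *acyclic*: no state can occur twice in an episode. An episode $\tau$ contains at most $H$ non-terminal states $\tau_1,\tau_2,\dots$, and every state is reachable under some policy. A *descendant* of $s$ is a state that can occur after $s$. When transitions are deterministic, $sa$ denotes the successor of $s$ under action $a$.

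The teacher is $\pi$. The student is tabular, $\pi_\theta(a|s)\propto\exp\theta_{s,a}$, and starts at $\theta=0$. It visits $s$ with probability $d_\theta(s)>0$. This probability does not depend on the parameters at $s$ or at its descendants.

For a deterministic teacher with actions $a^*(s)$, we call every other action a *deviation*. The student's *error* and its log-odds are

$$x_s=1-\pi_\theta(a^*(s)|s),\qquad y_s=\log\frac{x_s}{1-x_s}.$$

The goal is to make $x_s$ small in every state. Czarnecki et al. measure agreement along the trajectories of several evaluation policies. For deterministic transitions, $\max_s x_s$ is within a factor $H$ of the largest total error along the trajectories of any evaluation policy.

Proofs are given in Appendices A and B.

## 3 Gradient field distillations

The student-driven methods of [1] move $\theta$ in the direction

$$g(\theta)=\mathbb E_{\pi_\theta}\Big[\sum_t\nabla_\theta\log\pi_\theta(a_t|\tau_t)\,\widehat R_t-\nabla_\theta\ell\big(\pi(\tau_t),\pi_\theta(\tau_t)\big)\Big],\qquad \widehat R_t=\sum_{i\ge t}\hat r_i. \tag{1}$$

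The reward $\hat r_i$ is computed from the transition at step $i$ and the next action, using the policies and values at the two states involved. *On-policy distill* takes $\ell$ to be the cross entropy $\mathrm H^\times(\pi\|\pi_\theta)$ and sets $\hat r=0$. *N-distill* adds the reward $\hat r_i=-\ell(\pi(\tau_{i+1}),\pi_\theta(\tau_{i+1}))$.

We need only one feature of (1): the step taken at a visited state is determined by what happens from that state onwards.

**Definition.** A field $g$ is *forward-looking* if its block at each state has the form
$$g_s(\theta)=d_\theta(s)F_s(\theta),$$
where $F_s(\theta)\in\mathbb R^A$ is continuous, has coordinates summing to zero, and depends on $\theta$ only through $\pi_\theta$ at $s$ and its descendants.

The functions $F_s$ may depend in any way on the MDP, its rewards and the teacher. By the Markov property, every continuous rule of the form (1) is forward-looking when the values it uses are exact. This includes the versions that add environment rewards.

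A *run with error $\zeta$* is a Lipschitz curve $\theta(t)$, $0\le t\le T$, with $\theta(0)=0$ and

$$\dot\theta=g(\theta)+\xi(t),\qquad\|\xi(t)\|_\infty\le\zeta \tag{2}$$

almost everywhere, where each block $\xi_s$ sums to zero. The error is otherwise arbitrary. For example, $n$ mini-batch steps of size $\eta$, joined by line segments, form a run with $T=\eta n$, in which $\xi$ collects the sampling and discretisation errors.

A run is *$B$-bounded* if $\|F_s(\theta(t))\|_\infty\le B$ for all $s$ and $t$. Multiplying $g$ by a constant only rescales time, so the meaningful cost of a run is $BT$.

We establish three properties: (i) forward-looking gradient fields all have the form of N-distill; (ii) they all need exponential time; (iii) the standard rules need much longer still.

### 3.1 Form of the loss

Theorem 2 of [1] turns any per-state loss into a gradient field. One might hope for other gradient fields, built from look-ahead or from non-additive functions of the remaining trajectory. There are none.

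**Theorem 1.** *In an acyclic MDP, a forward-looking field $g$ is a gradient field if and only if there are continuously differentiable functions $\ell_s$ such that*
$$g(\theta)=-\nabla_\theta\,\mathbb E_{\pi_\theta}\Big[\sum_t\ell_{\tau_t}\big(\pi_\theta(\tau_t)\big)\Big].$$

The losses $\ell_s$ need not be convex or non-negative, and may differ between states.

### 3.2 A lower bound for every loss

The *ladder* has states $s_0,\dots,s_k$, with $k\ge1$, and two actions. The action *stop* ends the episode. The action *go* leads from $s_j$ to $s_{j+1}$, and ends the episode at $s_k$. The teacher always stops. We write $x_j$ for the student's probability of *go* at $s_j$.

To learn the last state quickly, the student must first make *go* likely in the earlier states. To match the teacher, it must later make *go* unlikely again. A gradient field cannot do both. The expected loss beyond $s_j$ decreases during training, so *go* only becomes more attractive. Once $x_j$ has risen through a level, it cannot fall back through it.

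**Theorem 2.** *Let $g$ be any forward-looking gradient field on the ladder. Suppose that a $B$-bounded run with error $\zeta$ has $x_j(T)\le1/4$ for all $j$, and put*
$$\Delta=\zeta T\,(2+kBT/2).$$
*Then at every time in $[0,T]$ the student reaches $s_k$ with probability at most $(1+e^{-\Delta})^{-k}$. If $\Delta\le1/2$, then*
$$BT\ \ge\ \tfrac14\,(1+e^{-\Delta})^k\ \ge\ \tfrac14\,(8/5)^k.$$
*In particular, exact updates need $BT\ge2^k/4$.*

So for large $k$, a method that succeeds with polynomial $B$ and $T$ must depart from the gradient by an inverse-polynomial amount.

The proof does not use the teacher, only the condition $x_j(T)\le1/4$. It therefore also applies to a teacher that plays *go* with probability $1/8$ and is to be matched within $1/8$. For that teacher, the entropy regularised rules of [1] are finite and are covered.

### 3.3 Comparison of various updates

The exponential order is attained by smoothing the teacher.

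**Proposition 1.** *On the ladder, N-distill with the loss $\mathrm{KL}\big((\tfrac78,\tfrac18)\,\|\,(1-x_j,x_j)\big)$ and exact updates is $1$-bounded, and has $x_j(T)\le1/4$ for all $j$ whenever $T\ge5\cdot16^k$.*

The unsmoothed rules are much slower, because each state passes on only a logarithmic number of its visits. Coquelin and Munos [10] used this mechanism for tree search. We record its effect here for comparison.

**Proposition 2.** *On the ladder with exact updates, On-policy distill and N-distill have $x_k(T)\le1/4$ only if $T\ge\exp^{(k)}(1)$, the $k$-fold iterated exponential. For $k=3$ they need $T>10^{46}$.*

In summary, the choice of loss can reduce a tower to an exponential, but no forward-looking gradient field does better. Dropping the correction, as On-policy distill does, is not enough either.

## 4 Policy distillation from disagreement

We now assume that the transitions and the teacher are deterministic. With a separate exploration policy and a table of visited states, polynomial coverage is standard [11, 12]. The difficulty in (1) is that the student has no such memory. Its logits must record which states are unfinished, steer towards them, and finally equal the teacher's policy.

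### 4.1 Using the next state's error as an intrinsic reward

N-distill penalises a move into a state where the student is wrong. We reward a deviation into such a state, in the spirit of exploration by prediction error [13, 14]. We also keep a state from finishing while its successor under the teacher's action is unfinished. A small error then certifies that all descendants have been learned, like a mark in depth-first search.

Fix an accuracy $0<\varepsilon\le1/(8H)$ and set

$$\delta=\frac1{4H},\qquad B=4AH,\qquad \bar y=\log\frac\varepsilon2,\qquad \omega=\frac{\varepsilon}{72AB}.$$

Define $c(s)=1$ if $y_s\ge\bar y$ and $c(s)=0$ if $y_s\le\bar y-\omega$, with linear interpolation in between. Put $c(\bot)=0$.

*Deferred distill* is the update (1) with the cross entropy loss and

$$\widehat R_t=c(\tau_{t+1})\cdot\begin{cases}\dfrac{1}{\delta\,\max\{\pi_\theta(a_t|\tau_t),\,1/(2A)\}}&\text{if }a_t\ne a^*(\tau_t),\\[3mm]-\,\delta/x_{\tau_t}&\text{if }a_t=a^*(\tau_t).\end{cases} \tag{3}$$

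This is a one-step reward, computed from the observed transition without a model. It also fits the undiscounted form of (1), with $\hat r_i=\widehat R_i-\widehat R_{i+1}$ and $\widehat R=0$ after termination, because $(\tau_{i+1},a_{i+1})$ determines $\tau_{i+2}$. The rule is forward-looking. It reduces to On-policy distill at any state whose successors all have $c=0$.

**Theorem 3.** *Consider any deterministic acyclic MDP and any deterministic teacher. Every run of Deferred distill is $B$-bounded. If*
$$T\ \ge\ S\Big(4A^2\big(\log(BT)+3\big)+\frac6\varepsilon\Big)\qquad\text{and}\qquad 2\zeta T\le\omega,$$
*then every run with error $\zeta$ has $x_s(T)\le\varepsilon$ in every state.*

Thus $T=\widetilde O\big(S(A^2+1/\varepsilon)\big)$ suffices. On the ladder, taking $\varepsilon=1/(8H)$ gives $BT=O(k^3)$.

A linear dependence on $S$ is unavoidable, up to a factor $H$. In an exact $B$-bounded run of any forward-looking rule, $\sum_s|\dot y_s|\le2BH$. Every $y_s$ must fall by more than $1$, so $BT\ge S/(2H)$.

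### 4.2 Using sampled episodes

Theorem 3 tolerates an inverse-polynomial error, so it does not rely on exact expectations.

**Proposition 3.** *In the setting of Theorem 3, let $0<\alpha<1$. With a suitable constant step size and batch size, mini-batch Deferred distill reaches $\max_sx_s\le\varepsilon$ with probability at least $1-\alpha$. The number of episodes is polynomial in $S$, $A$, $H$, $1/\varepsilon$ and $\log(1/\alpha)$.*

## 5 Conclusions

For tabular students in acyclic MDPs, the correction of Czarnecki et al. produces every forward-looking gradient field. None of these fields, when bounded and followed accurately, can match the teacher everywhere on the ladder in polynomial time. The same update template does contain a polynomial-time rule for all deterministic acyclic MDPs and deterministic teachers. That rule deliberately disagrees with the teacher for a while and then returns, which is the motion that gradient fields forbid on the ladder.

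The lower bound does not cover large steps or heavy noise, additional trained parameters such as a learned critic, or expected updates that depend on the earlier part of a trajectory. We do not know whether a rule that stores only the student's policy can be polynomial under stochastic transitions. We have not studied function approximation or run experiments.

## Appendix A: Proofs for Section 3

### Proof of Theorem 1

The expectation in the statement equals $\sum_sd_\theta(s)\ell_s$. The "if" direction is immediate.

We first check that $\nabla(d_\theta(u)\ell_u)$ is forward-looking for every state $u$ and every continuously differentiable $\ell_u$. Its block at $u$ is $d_\theta(u)\nabla_{\theta_u}\ell_u$. For $s\ne u$, split the paths from $s_0$ to $u$ according to whether they pass through $s$:
$$d_\theta(u)=d_\theta(s)P_\theta(s\to u)+(\text{a term independent of }\theta_s).$$
Here $P_\theta(s\to u)$ is the probability of reaching $u$ from $s$. The block at $s$ is therefore $d_\theta(s)\,\ell_u\nabla_{\theta_s}P_\theta(s\to u)$. It vanishes unless $u$ is a descendant of $s$, so it has the required form.

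Now let $g=-\nabla L_0$. List the states as $u_1,\dots,u_S$ so that each state comes after its descendants. Suppose inductively that $-\nabla L_{i-1}$ is forward-looking and that $L_{i-1}$ is independent of the parameters at $u_1,\dots,u_{i-1}$. For $u=u_i$, write
$$\nabla_{\theta_u}L_{i-1}=-d_\theta(u)F_u.$$
Neither the left side nor $d_\theta(u)$ depends on the parameters at descendants of $u$. Hence $F_u$ depends on $\theta_u$ alone.

Set all other parameters to zero and define $\ell_u(\theta_u)=L_{i-1}(\theta_u,0)/d_0(u)$. Then $\nabla\ell_u=-F_u$. Since $F_u$ sums to zero, $\ell_u$ is a function of $\pi_\theta(u)$.

The function $L_i=L_{i-1}-d_\theta(u)\ell_u$ has zero derivative in $\theta_u$. It remains independent of the earlier blocks, because $d_\theta(u)$ depends only on states later in the list. Its gradient is forward-looking by the check above. This completes the induction. Since $L_S$ is constant, $L_0=\sum_sd_\theta(s)\ell_s+\text{const}$. ∎

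### Proof of Theorem 2

Write $x_j=\sigma(y_j)$, where $\sigma$ is the logistic function, and $d_j=\prod_{i<j}x_i$. Take the losses from Theorem 1 as functions $\ell_j(y_j)$, and define
$$U_{k+1}=0,\qquad U_j=\ell_j(y_j)+\sigma(y_j)U_{j+1}.$$
Then $g=-\nabla U_0$. Let $f_j$ and $\xi_j$ be the *go* coordinates of $F_{s_j}$ and $\xi_{s_j}$. We have

$$f_j=-\ell_j'(y_j)-\sigma'(y_j)U_{j+1},\qquad\dot y_j=2(d_jf_j+\xi_j). \tag{4}$$

For $i>j$ we have $\partial U_{j+1}/\partial y_i=-(d_i/d_{j+1})f_i$, with $d_i/d_{j+1}\le1$. So, almost everywhere,

$$\dot U_{j+1}=-2\sum_{i=j+1}^k\frac{d_i}{d_{j+1}}f_i\,(d_if_i+\xi_i)\ \le\ 2kB\zeta. \tag{5}$$

We claim that $y_j\le\Delta$ throughout the run. Suppose that $y_j(t^*)=h>\Delta$, and choose $\lambda$ with $\Delta/T<\lambda<h/T$. In particular $\lambda>2\zeta$.

Let $E$ be the set of times at which (2) fails or $|\dot y_j|\le\lambda$. Since $y_j$ is Lipschitz, the image $y_j(E)$ has measure at most $\int_E|\dot y_j|\le\lambda T<h$. Choose a level $z\in(0,h)$ outside $y_j(E)$.

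Let $t_1$ be the first time at which $y_j=z$, and let $t_2$ be the first such time after $t^*$. Both exist, because $y_j(0)=0$ and $y_j(T)<0$. The level is approached from below at $t_1$ and from above at $t_2$. Neither time lies in $E$, so
$$\dot y_j(t_1)>\lambda,\qquad\dot y_j(t_2)<-\lambda.$$
Using (4) and $0<d_j\le1$, we get $f_j(t_1)>\lambda/2-\zeta$ and $f_j(t_2)<-(\lambda/2-\zeta)$.

The term $\ell_j'(z)$ is the same at both times. Hence, by (4), (5) and $\sigma'\le1/4$,
$$\lambda-2\zeta<f_j(t_1)-f_j(t_2)=\sigma'(z)\big(U_{j+1}(t_2)-U_{j+1}(t_1)\big)\le\tfrac12kB\zeta T.$$
This says $\lambda<\Delta/T$, a contradiction. The claim follows, and with it $d_k\le\sigma(\Delta)^k=(1+e^{-\Delta})^{-k}$.

Finally, $x_k(T)\le1/4$ means $y_k(T)\le-\log3$. By (4),
$$\log3\le2BT(1+e^{-\Delta})^{-k}+2\zeta T.$$
If $\Delta\le1/2$, then $2\zeta T\le1/2$. The stated bounds follow from $\log3>1$ and $1+e^{-1/2}>8/5$. ∎

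### Proof of Proposition 1

Here $f_j=\frac18-x_j-x_j(1-x_j)U_{j+1}$. Each loss is non-negative and is initially below $1/2$, so initially $U_{j+1}\le1$. The identity in (5), with $\xi=0$, shows that $U_{j+1}$ does not increase. Thus $0\le U_{j+1}\le1$ throughout.

It follows that $f_j>0$ when $x_j<1/16$, and $f_j<0$ when $x_j>1/8$. So $x_j\in[1/16,1/2]$, which gives $|f_j|\le1$ and $d_j\ge16^{-k}$. Whenever $x_j\ge1/4$ we have $\dot y_j\le-16^{-k}/4$. Hence $x_j\le1/4$ from time $4\log3\cdot16^k<5\cdot16^k$ onwards. ∎

### Proof of Proposition 2

For On-policy distill, $f_j=-x_j$. For N-distill, $f_j=-x_j-x_j(1-x_j)U_{j+1}$ with $U_{j+1}\ge0$. In both cases $\dot y_j\le-2d_jx_j$, with equality for $j=k$. In particular $x_j\le1/2$.

Put $N_j(t)=\int_0^td_j$. Since $1/x_j=1+e^{-y_j}$,
$$\frac{d}{dt}\frac1{x_j}\ge2d_j(1-x_j)\ge d_j.$$
Therefore $x_j\le1/(2+N_j)$, and
$$N_{j+1}=\int d_jx_j\le\log(1+N_j/2).$$

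Since $\dot y_k\ge-d_k$, reaching $x_k(T)\le1/4$ requires $N_k(T)\ge\log3$. Working backwards,
$$N_j(T)\ge2\big(e^{N_{j+1}(T)}-1\big)\ge e^{N_{j+1}(T)},$$
and $N_0(T)=T$. For $k=3$ this gives $N_2\ge4$, $N_1>107$ and $T>10^{46}$. ∎

## Appendix B: Proofs for Section 4

### Proof of Theorem 3

**Notation.** Put $\mu=2\zeta T$ and $\nu=1/(8AB)$. Then $\mu\le\omega<10^{-3}$ and $\nu\varepsilon=9\omega$. The choice of constants also gives

$$\log\delta-\mu\ge\bar y+1,\qquad\text{and}\qquad x_s\ge\varepsilon/3\ \text{ whenever }\ y_s\ge\bar y-2\omega. \tag{6}$$

Let $t_s$ be the first time in $[0,T]$ at which $y_s\le\bar y$, with $t_s=\infty$ if there is none. Put $t_\bot=0$. A state is *open* before $t_s$ and *closed* from then on. Open states have $c=1$.

For a time interval $I$, let $N_sI=\int_Id_\theta(s)\,dt$ be the *local time* of $s$ in $I$. A non-terminal successor $sa$ receives local time at least $\int_Id_\theta(s)\pi_\theta(a|s)\,dt$.

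We repeatedly use a barrier argument. Let $\varphi$ be Lipschitz on $[0,t]\subseteq[0,T]$, with $\varphi(0)\le m$. If $r\ge0$ and $\dot\varphi\le r$ almost everywhere on $\{\varphi>m\}$, then $\varphi\le m+rT$.

**The field.** Fix a state $s$ and drop it from the notation. Write $d=d_\theta(s)$ and $p=\pi_\theta(s)$. The index $*$ denotes the teacher's action, $b$ ranges over deviations, and $e_a$ is a unit vector. Let $\tilde p$ be $p$ conditioned on deviating, so that $e_*-p=x(e_*-\tilde p)$. Define
$$w_b=\frac{c(sb)}\delta\min\{1,2Ap_b\},\qquad v=\delta\,c(sa^*)\,p_*,\qquad W=1+\sum_bw_b.$$
Taking the expectation over the action in (3) gives
$$F=(e_*-p)+\sum_bw_b(e_b-p)+v(\tilde p-e_*).$$
In coordinates,

$$F_a=m_a-Wp_a,\qquad m_*=1-v,\qquad m_b=w_b+v\tilde p_b. \tag{7}$$

The $m_a$ are non-negative and sum to $W$. So $\|F\|_\infty\le W\le A/\delta=B$, which proves boundedness.

The gradient of $y$ is $\tilde p-e_*$. With $\kappa=1+\|\tilde p\|_2^2\in[1,2]$, we obtain

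$$|\dot y-dY|\le2\zeta,\qquad Y=\kappa(v-x)+\sum_bw_b(1+\tilde p_b-\kappa x). \tag{8}$$

Moreover, over any interval $I$, both $y$ and each $\log p_a$ change by at most $2BN_sI+\mu$.

**Step 1: deviations into open states remain likely.** *If $sb\ne\bot$, then on $[0,\min(t_{sb},T)]$ we have $\theta_a-\theta_b\le\mu$ for all $a$. Consequently $p_b\ge e^{-\mu}/A$ and $w_b=1/\delta$ there.*

Consider an initial part of this interval on which $p_b\ge1/(2A)$, so that $w_b=1/\delta$. When $\theta_*>\theta_b$, (7) gives $F_b\ge F_*$. The barrier argument yields $\theta_*-\theta_b\le\mu$, and hence $v\le\delta e^\mu p_b\le x$.

For another deviation $a$ with $\theta_a>\theta_b$, we then have
$$F_b-F_a=(1/\delta-w_a)+(W-v/x)(p_a-p_b)\ge0.$$
So $\theta_a-\theta_b\le\mu$ as well. Thus $p_b\ge e^{-\mu}/A>1/(2A)$ on this initial part. By continuity, it extends to the whole interval.

**Step 2: a state closes after its successors.** *For every action $a$, we have $y\ge\bar y+1$ on $[0,\min(t_{sa},T)]$.*

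If $sa=\bot$, this follows from $y(0)\ge0$. Otherwise, for a deviation $b$, Step 1 gives $y\ge\theta_b-\theta_*\ge-\mu$.

For $a=a^*$, we have $v=\delta p_*$ on the interval. If $y<\log\delta$, then $x<v$ and $x<1/2$, so $Y\ge0$ by (8). The barrier argument gives $y\ge\log\delta-\mu$, and (6) completes the step.

In particular, when $s_0$ is closed, every state is closed.

**Step 3: closed states settle.** We prove two statements together, treating descendants first.

* **(a)** If $t_{sb}\le t\le T$ and $N_s[t_{sb},t]\ge1/(4B)$, then $c(sb)=0$ at time $t$.
* **(b)** If $t_s\le T$, then $y_s\le\bar y+\mu$ on $[t_s,T]$. Moreover, $c(s)=0$ at every $t\le T$ with $N_s[t_s,t]\ge\nu$.

Statement (a) is trivial if $sb=\bot$. Otherwise, consider the first $1/(4B)$ units of local time of $s$ after $t_{sb}$. By Step 1, during this period
$$p_b\ge e^{-1/2-2\mu}/A\ge1/(2A).$$
So $sb$ receives local time at least $\nu$, and (b) for $sb$ applies.

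For (b), Step 2 shows that $y$ falls by at least $1$ between $t_{sa}$ and $t_s$, for every $a$. Hence
$$N_s[t_{sa},t_s]\ge\frac{1-\mu}{2B}\ge\frac1{4B}.$$
By (a), $c(sb)=0$ on $[t_s,T]$ for all deviations $b$.

During the last $1/(4B)$ units of local time before $t_s$, we have $y\le\bar y+1/2+\mu<0$, and so $p_*\ge1/2$. If $sa^*\ne\bot$, it therefore receives local time at least $1/(8B)\ge\nu$ after closing. By (b) for $sa^*$, we get $c(sa^*)=0$ on $[t_s,T]$.

Thus $Y\le-x$ on $[t_s,T]$. In particular, $y$ rises by at most $\mu$ over any subinterval, which proves the first part of (b).

Suppose now that $N_s[t_s,t]\ge\nu$. If $y>\bar y-2\omega$ throughout $[t_s,t]$, then (6) gives
$$y(t)\le\bar y+\mu-\nu\varepsilon/3\le\bar y-2\omega,$$
a contradiction. So $y$ reaches $\bar y-2\omega$ by time $t$, and is at most $\bar y-\omega$ afterwards. This proves (b).

Since $w_b\le1/\delta$, statement (a) implies

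$$\sum_b\int_{t_{sb}\le t\le T}d\,w_b\,dt\ \le\ \frac{A}{4B\delta}=\frac14. \tag{9}$$

**Step 4: the logits remain small.** The logits at a state sum to zero, so $p_a\le e^{\theta_a}$. By (7), $\dot\theta_a\ge-Be^{\theta_a}-\zeta$. The barrier argument at level $-\log(BT)$ gives
$$\theta_a\ge-\Lambda,\qquad\Lambda=\log(BT)+2.$$
Hence also $\theta_a\le(A-1)\Lambda$. Put $D=A(\Lambda+1)$. Then, for every interval $I\subseteq[0,T]$ and every action $a$,

$$\Big|\int_Id\,F_a\,dt\Big|\le D,\qquad\text{and}\qquad y\le D\ \text{ throughout}. \tag{10}$$

**Step 5: few transitions lead from an open state to a closed one.** Let $I=[0,\min(t_s,T))$ and
$$M_s=\int_Id\sum_{a:\ sa\text{ closed}}p_a\,dt.$$
We claim that

$$M_s\le\delta N_sI+3AD+4/\varepsilon. \tag{11}$$

Split $I$ into three consecutive, possibly empty, intervals. On $I_1$ some deviation leads to an open state. On $I_2$ only the teacher's action does. On $I_3$ all successors are closed.

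*The interval $I_1$.* Step 1 gives $W\ge1/\delta$, so $p_a\le\delta(m_a-F_a)$. Integrate this over the subinterval on which $sa$ is closed, and sum over $a$. Using $(1-v)+\sum_bv\tilde p_b=1$ together with (9) and (10), the contribution to $M_s$ is at most
$$\delta\big(N_sI_1+\tfrac14+AD\big).$$

*The interval $I_2$.* The contribution is $\int_{I_2}d\,x\,dt$. By (7), $x=F_*+v+(W-1)p_*$. By (9) and (10), the contribution is at most
$$D+\delta N_sI_2+\tfrac14.$$

*The interval $I_3$.* The contribution is $N_sI_3$. Suppose that it exceeds $2D$, and let $J$ be the initial part of $I_3$ with $N_sJ=2D$. Since $F_*\ge3/4-Bp_*$, (10) gives
$$\int_Jd\,p_*\,dt\ge\frac{D}{2B}\ge\nu.$$
By Step 3, all successors have $c=0$ after $J$. Hence $Y\le-x$ on the rest of $I_3$.

The function $\varphi(y)=y-e^{-y}$ has derivative $1/x$. Since $s$ is open, $x\ge\varepsilon/3$, so on the rest of $I_3$
$$\frac{d}{dt}\varphi(y)\le-d+6\zeta/\varepsilon.$$
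There we also have $D\ge\varphi(y)\ge\varphi(\bar y)\ge-3/\varepsilon$. The remaining local time is therefore at most $D+3/\varepsilon+3\mu/\varepsilon$. In all cases,
$$N_sI_3\le3D+4/\varepsilon.$$

Adding the three contributions, and using $\delta\le1/4$ and $A\ge2$, proves (11).

**Step 6: counting.** As in the analysis of known and unknown states in [11], we count exits from a set. Let $\bar t=\min(t_{s_0},T)$. Before $\bar t$, every episode starts in an open state and ends in the closed state $\bot$. It therefore contains a transition from an open state to a closed one, which gives $\bar t\le\sum_sM_s$.

By Step 2, each interval $I$ of Step 5 lies in $[0,\bar t]$. Also $\sum_sd_\theta(s)\le H$. Summing (11) gives
$$\bar t\le\delta H\bar t+S(3AD+4/\varepsilon).$$
Since $\delta H=1/4$,
$$\bar t\le S\Big(4AD+\frac{16}{3\varepsilon}\Big)<T.$$
So $s_0$ closes before $T$, and by Step 2 so does every state. By Step 3(b), $x_s(T)\le e^{\bar y+\mu}\le\varepsilon$ for all $s$. ∎

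### Proof of Proposition 3

Choose a polynomial $T$ satisfying the first condition of Theorem 3, and set $\zeta=\omega/(2T)$.

An episode visits each state at most once. Its update has sup norm at most $1+2A/\delta\le3B$. For the teacher's action, this uses $\|e_*-p\|_\infty=x$, which cancels the denominator in (3). Each block of the update sums to zero.

With respect to the sup norm on $\theta$, the coordinates of $p$ and $\tilde p$ are $2$-Lipschitz, $c$ is $(2/\omega)$-Lipschitz, and $d_\theta(s)$ is $2H$-Lipschitz. By (7), $g$ is $K$-Lipschitz for some $K$ polynomial in $A$, $H$ and $1/\varepsilon$.

Take $n=\lceil6KBT/\zeta\rceil$ steps of size $\eta=T/n$. In each step, average over
$$m=\big\lceil72B^2\zeta^{-2}\log(2SAn/\alpha)\big\rceil$$
fresh episodes. Apply Hoeffding's inequality conditionally on the current parameters, and take a union bound over steps and coordinates. With probability at least $1-\alpha$, every batch average is within $\zeta/2$ of its expectation.

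Within one step, $g$ changes by at most $3KB\eta\le\zeta/2$. The linear interpolation of the iterates is therefore a run with error $\zeta$, and Theorem 3 applies. The total number of episodes, $nm$, is polynomial in the stated quantities. ∎
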